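# The Price of Unknown Heterogeneous Variances under General Noise Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When the noise levels of a $K$-armed bandit are known, the benchmark for regret is $\sqrt{T\sum_i\sigma_i^2}$. We determine when this rate can be reached without knowing them, and at what additive cost. The result covers any notion of noise level and any dominated family of reward laws that contains nearly noiseless arms. Up to a universal constant, the bound $\sqrt{T\sum_i\sigma_i^2}+aK$ is attainable for all $K$ if and only if a stopping problem for a single arm is solvable. The policy behind this equivalence tunes itself by estimating its own regret through audits of random length, so the noise levels need not be estimable. For sub-Gaussian arms with unknown parameters at most one, the optimal additive cost is $\Theta(K\log^{3/2}(T/K))$. For symmetric noise with unknown finite variances, it is $\Theta(K\log(T/K))$. In contrast, any policy whose indices are computed separately for each arm loses a factor $\sqrt{\log K}$ in the leading term.

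## 1 Introduction

In a stochastic multi-armed bandit, a learner makes $T$ pulls among $K$ arms and is compared with the arm of highest mean. A noisy arm takes more pulls to evaluate than a quiet one, so a good regret bound should depend on the whole profile of noise levels.

The paper *Tight Regret Bounds in Multi-Armed Bandits with Heterogeneous Variances*, cited below as [HV], identifies $\sqrt{T\sum_i\sigma_i^2}$ as the rate for known sub-Gaussian parameters. For unknown variances it restricts attention to Gaussian arms and loses a logarithmic factor. It closes by asking for a sharper lower bound or an algorithm without this loss.

There are two difficulties. First, outside parametric families the noise level may be impossible to estimate, since an arm that looks constant can have rare large rewards. Second, the square root couples the arms. The acceptable risk of abandoning one arm depends on the total noise of the others, which is also unknown. We show that the second difficulty costs only a constant factor, whatever the noise model. The price of unknown variances can therefore be computed from one arm.

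**Our Contribution.** Our main result, Theorem 1, gives a necessary and sufficient single-arm condition for the bound $\sqrt{T\sum_i\sigma_i^2}+aK$. It holds at every horizon, loses no logarithm, and extends to every $\ell_q$ norm of the noise profile with $1<q<\infty$.

Sufficiency rests on a new algorithm, Audited UCB (Theorem 2). Given confidence bounds with a tuning parameter, it matches the guarantee of the best parameter for the unknown instance.

We then find the exact order of the additive price in two nonparametric models, including the sub-Gaussian model of [HV] (Theorems 3 and 4).

Finally, we prove that indices computed separately for each arm cannot attain the benchmark (Theorem 5). Both algorithms of [HV] are of this kind. In particular, Theorem 1 of [HV] does not hold for the algorithm stated there. Our Theorem 3 recovers its rate for bounded means.

**Related Works** For bounded rewards, the analysis of UCB-V (Audibert et al., 2009) gives regret $O(\sqrt{T\log T\sum_i\sigma_i^2}+K\log T)$. The variation bound of Bubeck et al. (2018) replaces the logarithm under the root by $\log K$. Unknown variances have also been studied for Gaussian arms (Cowan et al., 2018; Saha & Kveton, 2023), under bounded kurtosis (Lattimore, 2017), and under symmetry (Khorasani & Weyer, 2023). Hadiji & Stoltz (2023) use rare large rewards to prove lower bounds for an unknown range, as we do in Theorem 4. Each of these works treats a particular model.

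For general models, Burnetas & Katehakis (1996) study asymptotic regret on a fixed instance. The recent preprint [EV] characterizes asymptotic optimality through e-values and, like us, proves necessity by simulating a policy. The decision-estimation coefficient (Foster et al., 2021) controls worst-case regret up to estimation and logarithmic factors. Our question concerns finite-horizon adaptation with only constant losses.

Several of our tools have earlier sources. Comparing one arm with a known reward is the idea behind the Gittins index (Gittins, 1979). The optimism deficit comes from the analysis of MOSS (Audibert & Bubeck, 2009; Lattimore & Szepesvári, 2020, Chapter 9). For a common known variance, Lattimore (2018) tunes confidence levels using the other arms' pull counts. Our choice of parameter is related to the method of Lepski (1990) and to regret balancing (Pacchiano et al., 2020). In general bandit problems, such a choice is not free (Marinov & Zimmert, 2021). The audits adapt priority and precision sampling from streaming algorithms (Duffield et al., 2007; Andoni et al., 2011).

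## 2 Preliminary

A *model* is a family $\mathcal M$ of laws on a measurable space. Each $\nu\in\mathcal M$ has a value $\mu(\nu)\in[0,1]$. In our examples this is the mean reward, but Theorems 1 and 2 allow any functional. An instance is a vector $(\nu_1,\dots,\nu_K)\in\mathcal M^K$, and each pull of arm $i$ returns an independent sample from $\nu_i$. Write $\mu_i=\mu(\nu_i)$, $\mu^\star=\max_i\mu_i$ and $\Delta_i=\mu^\star-\mu_i$. The regret is

$$\mathcal R_T=\sum_{i=1}^K\Delta_i\,\mathbb E[\text{number of pulls of arm }i].$$

Policies may randomize and may depend on $\mathcal M$, $K$ and $T$.

Fix $q\in(1,\infty)$, a number $a\ge1$, and an arbitrary function $b:\mathcal M\to[0,\infty)$. The learner does not know the values $b_i=b(\nu_i)$. Our target is

$$B=aK+\Big(\sum_{i=1}^K b_i^q\Big)^{1/q}.$$

The main case is $q=2$ and $b=\sigma\sqrt T$, where $B=aK+\sqrt{T\sum_i\sigma_i^2}$. For a *tolerance* $r>0$, let

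$$h_r(b)=b\min\{1,b/r\}^{q-1}.$$

Then

$$\Big(\sum_i b_i^q\Big)^{1/q}\le r+\sum_i h_r(b_i).\tag{1}$$

Indeed, the entries above $r$ contribute at most their sum. If the remaining entries have $\sum h_r(b_i)=H$, they contribute at most $(r^{q-1}H)^{1/q}\le r+H$. When $r$ equals the left side, (1) is tight within a factor of two.

We call the model *regular* if it is dominated by a $\sigma$-finite measure and, for every $y\in[0,1]$, contains a law $\nu_y$ with $\mu(\nu_y)=y$ and $b(\nu_y)\le a$. Regularity is used only to prove necessity.

We write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ and fix $p=\max\{4,2q\}$. Unless stated otherwise, $\lesssim$ hides constants depending only on $q$.

## 3 Main Results

### 3.1 Attainable Regret when the Variances are Unknown

A *stopping rule* is a randomized stopping time $\tau\in\{0,\dots,T\}\cup\{\infty\}$ for the samples of one arm. Think of stopping as leaving the arm for a known reward $y$. Stopping late is costly if $\mu<y$, and stopping at all is costly if $\mu>y$.

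**Theorem 1 (Characterization of adaptive regret)** *Fix $K_0\ge2$. For $C\ge1$, consider the following statements.*

*(i) For every $K\ge K_0$, some policy has $\mathcal R_T\le CB$ on all instances.*

*(ii) For every $K\ge K_0$ and $r>0$, some policy has $\mathcal R_T\le C\big(r+aK+\sum_ih_r(b_i)\big)$ on all instances.*

*(iii) For every $r\ge aK_0$ and $y\in[0,1]$, some stopping rule satisfies, for all $\nu\in\mathcal M$,*

$$(y-\mu(\nu))\,\mathbb E_\nu[\tau\wedge T]\le C\big(a+h_r(b(\nu))\big),$$

$$(\mu(\nu)-y)\,T\,\mathbb P_\nu(\tau\le T)\le C\big(r+b(\nu)\big).$$

*For a regular model the three statements are equivalent, up to multiplying $C$ by a factor that depends only on $q$. The implication (iii) $\Rightarrow$ (i) holds for every model.*

In (ii), the policy may be tuned to $r$, whose best value depends on the total noise. The theorem says that knowing this value is worth only a constant factor. Statement (iii) then removes the interaction between arms altogether. Neither $\mathcal M$ nor $b$ needs to be convex or continuous, and no tail condition is imposed.

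**Proof sketch.** Inequality (1) gives (i) $\Rightarrow$ (ii). For (ii) $\Rightarrow$ (iii), we hide one real arm among simulated arms and apply a minimax theorem. The main implication is (iii) $\Rightarrow$ (i). We convert the stopping rules into nested confidence bounds, one for each tolerance, and pass them to the algorithm below. Appendix B gives the proof.

### 3.2 Tuning by Audits

Let $A=aK$. We may assume $A<T$, since $\mathcal R_T\le T$. Let
$$\mathcal G=\{2^JA: J=0,1,\dots\}\cap[A,2T).$$

The algorithm takes statistics $U^r(n)\in[0,1]$, for $r\in\mathcal G$ and $1\le n\le T$. Each is computed from the first $n$ samples of an arm and private randomness. We set $U^r(0)=1$. We require $U^r(n)$ to be nonincreasing in both $r$ and $n$. We also require a constant $C_0\ge1$ such that, under every $\nu\in\mathcal M$,

$$\|(\mu-U^r(T))_+\|_p\le C_0\,\frac{r+b}{T},\tag{U1}$$

$$\|(U^r(n)-\mu)_+\|_p\le C_0\,\frac{r/K+h_r(b)}{n}\quad\text{if }r\ge b,\tag{U2}$$

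$$\|(U^A(n)-\mu)_+\|_p\le C_0\,\frac{a+b}{n}.\tag{U3}$$

A larger tolerance gives a tighter bound and permits a larger optimism deficit. We would like to use $r\approx B$. The algorithm allows tolerance $r$ once it has evidence that it has already lost about $r$.

---

**Algorithm 1** Audited UCB

---

1. **Input:** $K$, $T$ and the bounds $U^r$. Set all $n_i=0$ and start with no records.
2. **Repeat** steps 3–6, halting as soon as $T$ pulls have been made.
3. Set $L(A)=-\infty$. For $r>A$, let $L(r)$ be the second smallest value of $V+r\xi/\ell$ over the records $(V,\xi,\ell)$, or $+\infty$ if there are fewer than two.
4. Breaking ties by label, select an arm maximizing
$$I_i=\min_{r\in\mathcal G}\max\{U_i^r(n_i),\,L(r)\},$$
where $U_i^r$ is computed from the main sample of arm $i$.
5. **Batch:** pull this arm $\ell=\max\{1,n_i\}$ times, append the observations to its main sample, and increase $n_i$ by $\ell$.
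6. **Audit:** draw $\xi$ uniformly from $(0,1)$ and pull the arm another $m=\min\{T,\lceil\ell\,\xi^{-(1-1/q)}\rceil\}$ times. Compute $V=U^A(m)$ from these observations alone, with fresh randomness. Store $(V,\xi,\ell)$.

---

**Theorem 2 (Regret of Audited UCB)** *Under these requirements, Algorithm 1 has $\mathcal R_T\le CB$ on every instance, where $C$ depends only on $C_0$ and $q$.*

**Proof sketch.** Consider a batch of size $\ell$ on an arm whose value lies $d$ below a level $y$. If the audit were exact, the event $V+r\xi/\ell<y$ would have probability $\min\{1,\ell d/r\}$. Two such events therefore indicate a loss of order $r$ relative to $y$.

Exact audits are too expensive. However, accuracy is needed only when $\xi$ is small, and those are the long audits. The expected audit length is at most $q\ell+1$. We show that the audits enable a tolerance near $B$ before the loss much exceeds $B$, and rarely enable a much larger one. Appendix C gives the proof.

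### 3.3 Regret under Specific Noise Models

Consider the following models of real rewards with means in $[0,1]$.

| Model | Reward laws | Noise level $\sigma$ | $\gamma$ |
|---|---|---|---|
| Known | All sub-Gaussian laws | Sub-Gaussian parameter, revealed | $0$ |
| Symmetric | All laws with finite variance that are symmetric about their mean | Standard deviation, unknown | $1$ |
| Sub-Gaussian | All $1$-sub-Gaussian laws | Smallest sub-Gaussian parameter, unknown | $3/2$ |

**Theorem 3** *In each model, for $K\ge2$ and $T\ge2K$, some policy satisfies*

$$\mathcal R_T\le C\Bigg(\sqrt{T\sum_{i=1}^K\sigma_i^2}+K\log^\gamma\frac TK\Bigg)$$

*on all instances, where $C$ is universal.*

The symmetric model requires no upper bound on the variances and no higher moments. Section 4 shows that both positive exponents are optimal.

**Proof sketch.** We verify statement (iii) using two-stage tests in the style of Stein (1945). In the sub-Gaussian model, clipping the rewards contributes $\sqrt{\log(T/K)}$ per arm, and the required confidence contributes another $\log(T/K)$. Appendix D gives the proof.

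## 4 Lower Bounds

We first show that the additive terms cannot be reduced, even with a larger leading constant.

**Theorem 4** *For every $\rho>0$ there is $N_0$ such that the following holds for $K\ge2$ and $T/K\ge N_0$. If a policy satisfies $\mathcal R_T\le\rho\sqrt{T\sum_i\sigma_i^2}+F$ throughout the symmetric or the sub-Gaussian model, then*

$$F\ge\frac K{128}\log^\gamma\frac TK.$$

The hard instances have at most one noisy arm and satisfy $\sum_i\sigma_i^2\le1$. The bound therefore persists when the learner is told both facts.

Next we show why the arms must share information. A *separate-index policy* pulls an arm of largest index, breaking ties by label. The index of arm $i$ may depend only on $K$, $T$, $i$, $\sigma_i$, the rewards of that arm, and a random seed.

**Theorem 5** *Let $K$ be sufficiently large and let $T\ge K^2$ be a multiple of $4K$. Suppose a separate-index policy satisfies $\mathcal R_T\le\rho\sqrt{T\sum_i\sigma_i^2}+\sqrt T$ on all Gaussian instances with means in $[0,1]$ and $\sigma_i\in\{0,1\}$. Then*

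$$\rho\ge\frac{\sqrt{\log K}}{46}-1.$$

For large $T$, Theorem 3 attains this guarantee with constant $\rho$ and no knowledge of the $\sigma_i$. Algorithm 1 of [HV] is a separate-index policy, so it cannot satisfy the bound claimed for it. The analysis there produces a term $\sigma_{i^\star}\sqrt{KT}$, which is not controlled by $\sqrt{T\sum_i\sigma_i^2}$.

The idea behind Theorem 5 is that each noisy arm must be explored as carefully as if it were the only one. That is too expensive when nearly all arms are noisy. Both lower bounds are proved in Appendix E.

## 5 Conclusion

Up to constants, adapting to an unknown profile of noise levels is a single-arm problem. Random audits handle the coupling between arms. The remaining price depends on how well a good arm can imitate a quiet, bad one.

Our necessity result concerns guarantees that hold for all $K\ge K_0$, and we leave open a constant-factor characterization for one isolated $K$. We have assumed a known horizon and bounded means. We make no claim of computational efficiency for general models.

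## References

[HV] *Tight Regret Bounds in Multi-Armed Bandits with Heterogeneous Variances.* Manuscript.

[EV] *Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values.* arXiv:2612.15875, 2026.

Andoni, Krauthgamer & Onak. Streaming algorithms via precision sampling. FOCS, 2011.

Audibert & Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.

Audibert, Munos & Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. Theoretical Computer Science, 2009.

Bubeck, Cohen & Li. Sparsity, variance and curvature in multi-armed bandits. ALT, 2018.

Burnetas & Katehakis. Optimal adaptive policies for sequential allocation problems. Advances in Applied Mathematics, 1996.

Cowan, Honda & Katehakis. Normal bandits of unknown means and variances. JMLR, 2018.

Duffield, Lund & Thorup. Priority sampling for estimation of arbitrary subset sums. JACM, 2007.

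Fan. Minimax theorems. PNAS, 1953.

Foster, Kakade, Qian & Rakhlin. The statistical complexity of interactive decision making. Preprint, 2021.

Gittins. Bandit processes and dynamic allocation indices. JRSS B, 1979.

Hadiji & Stoltz. Adaptation to the range in K-armed bandits. JMLR, 2023.

Kearns & Saul. Large deviation methods for approximate probabilistic inference. UAI, 1998.

Khorasani & Weyer. Maximum average randomly sampled: a scale free and non-parametric algorithm for stochastic bandits. NeurIPS, 2023.

Lattimore. A scale free algorithm for stochastic bandits with bounded kurtosis. NeurIPS, 2017.

Lattimore. Refining the confidence level for optimistic bandit strategies. JMLR, 2018.

Lattimore & Szepesvári. *Bandit Algorithms.* Cambridge University Press, 2020.

Lepski. On a problem of adaptive estimation in Gaussian white noise. Theory of Probability and Its Applications, 1990.

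Marinov & Zimmert. The Pareto frontier of model selection for general contextual bandits. NeurIPS, 2021.

Pacchiano, Dann, Gentile & Bartlett. Regret bound balancing and elimination for model selection in bandits and RL. Preprint, 2020.

Saha & Kveton. Only pay for what is uncertain: variance-adaptive Thompson sampling. arXiv:2303.09033, 2023.

Stein. A two-sample test for a linear hypothesis whose power is independent of the variance. Annals of Mathematical Statistics, 1945.

## A Key Lemmas

**Lemma 6 (From stopping rules to confidence bounds)** *Suppose statement (iii) holds with $C=1$, and let $K\ge K_0$. Put $g=\lceil2p\rceil+1$ and regard each block of $2g-1$ samples as one observation. Then there are statistics $U^r(n)$ meeting the requirements of Section 3.2, with $C_0$ depending only on $q$.*

**Proof:**

**Step 1: Medians.** Run one independent copy of the rule for $(r,y)$ on each coordinate of the blocks. Let $\bar\tau_{r,y}$ be the median of their stopping times. For the median to exceed a threshold, or to be at most that threshold, at least $g$ copies must do so. Markov's inequality and $g>2p$ give

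$$\|\bar\tau_{r,y}\wedge T\|_{2p}\lesssim\frac{a+h_r(b)}{y-\mu}\qquad(\mu<y),$$

and a union bound over sets of $g$ copies gives

$$\mathbb P(\bar\tau_{r,y}\le T)\le\left(\frac{4(r+b)}{T(\mu-y)}\right)^g\qquad(\mu>y).$$

**Step 2: Chains.** A direct union bound over tolerances would lose a factor growing with $T$. To avoid this, for $r=2^JA$ run
$$\bar\tau_{r,y},\ \bar\tau_{2r,y},\ \dots,\ \bar\tau_{2^Jr,y}$$
one after another on fresh blocks. Let $S_{r,y}$ be the total time, which is infinite if one of the rules never stops. For $\mu<y$, Minkowski's inequality gives

$$\|S_{r,y}\wedge T\|_{2p}\lesssim\frac{w_r}{y-\mu},\qquad w_r=\sum_{j=0}^J\big(a+h_{2^jr}(b)\big).\tag{2}$$

We have $w_A\le a+b$. If $r\ge b$, the terms $h_{2^jr}(b)$ decrease geometrically and $(J+1)a\le r/K$. In that case $w_r\lesssim r/K+h_r(b)$.

Now let $\mu>y$ and $R=2^{J'}A\ge b$, and put $\delta=(8R/(T(\mu-y)))^g$. For $J\le J'$, the chain starting at $2^JA$ contains $1+\min\{J,J'-J\}$ rules of tolerance at most $R$. Each stops with probability at most $\delta$. If $\delta\le1/2$, then

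$$\mathbb P\big(S_{r,y}\le T\text{ for some }r\in\mathcal G,\ r\le R\big)\le\sum_{J=0}^{J'}\delta^{1+\min\{J,J'-J\}}\le4\delta.\tag{3}$$

The bound $4\delta$ is trivial if $\delta>1/2$.

**Step 3: Averaging over levels.** Run all chains on the same sequence of blocks. Let $Y=\{1/T,2/T,\dots,1\}$ and define

$$U^r(n)=\frac1T\,\#\{y\in Y:S_{r',y}>n\text{ for all }r'\in\mathcal G,\ r'\le r\}.$$

This is nonincreasing in $r$ and $n$. At most $T\mu$ points of $Y$ are at most $\mu$. By (2) and the inequalities of Markov and Minkowski,

$$\|(U^r(n)-\mu)_+\|_p\le\frac1T\sum_{y\in Y,\,y>\mu}\mathbb P(S_{r,y}>n)^{1/p}\lesssim\frac1T\sum_{y\in Y,\,y>\mu}\min\Big\{1,\frac{w_r}{n(y-\mu)}\Big\}^2\lesssim\frac1T+\frac{w_r}n.$$

Since $w_r\ge1$ and $n\le T$, this proves (U2) and (U3).

For (U1), take the smallest $R=2^{J'}A\ge\max\{r,b\}$, so that $R\le2(r+b)$. At least $T\mu-1$ points of $Y$ lie below $\mu$. Hence (3) gives

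$$\|(\mu-U^r(T))_+\|_p\lesssim\frac1T+\frac1T\sum_{y\in Y,\,y<\mu}\min\Big\{1,\frac{R}{T(\mu-y)}\Big\}^2\lesssim\frac RT.\qquad\square$$

**Lemma 7 (From tests to stopping rules)** *Let $w,e:\mathcal M\to[0,\infty)$. Suppose that for every $z\in\mathbb R$ and $x\in(0,1]$ there is an almost surely finite sequential test, answering "low" or "high", with these properties.*

- *If $\mu\le z-x$, it answers "low" with probability at least $3/4$ and uses at most $w/x$ samples in expectation.*
- *If $\mu\ge z$, it answers "low" with probability at most $e/x$.*

*Then for every $y\in[0,1]$ some stopping rule satisfies $(y-\mu)\mathbb E[\tau\wedge T]\le12w$ and $(\mu-y)\mathbb P(\tau\le T)\le8e$.*

**Proof:** Repeat the test on fresh samples until the "low" answers outnumber the "high" answers. Let $\alpha(z,x)$ be the number of samples used, or $\infty$ if this never happens.

If $\mu\le z-x$, the expected number of repetitions is at most two, so Wald's identity gives $\mathbb E\alpha\le2w/x$. If a test answers "low" with probability $\lambda$, the procedure ends with probability $\min\{1,\lambda/(1-\lambda)\}\le2\lambda$. Thus $\mathbb P(\alpha<\infty)\le2e/x$ when $\mu\ge z$.

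Let $x_k=2^{-k}$. Run all these procedures on one sample sequence and set

$$\tau=\min_{k\ge0}\max\Big\{\alpha(y,x_k),\ \max_{0\le j\le k}\alpha(y+x_j,x_j)\Big\}.$$

For $\mu\ne y$, choose $k$ with $x_k\le|\mu-y|<2x_k$. If $\mu<y$, bounding the maximum by a sum gives $\mathbb E\tau\le6w/x_k$. If $\mu>y$, stopping requires either $\alpha(y+x_k,x_k)<\infty$ or $\alpha(y,x_j)<\infty$ for some $j<k$. This has probability at most $4e/x_k$. Finally, replace values of $\tau$ above $T$ by $\infty$. $\square$

## B Proof of Theorem 1

**Proof:** Since $h_{Cr}(Cb)=Ch_r(b)$, replacing $(a,b,r)$ by $(Ca,Cb,Cr)$ lets us assume $C=1$ in each hypothesis.

**Step 1: (i) implies (ii).** This follows from (1).

**Step 2: (iii) implies (i).** Run Algorithm 1 on blocks, using the bounds of Lemma 6, and halt after $T$ actual pulls. The regret is at most $2g-1$ times that of a run of $T$ block pulls. Theorem 2 gives the claim.

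**Step 3: (ii) implies (iii).** Fix $r\ge aK_0$ and $y\in[0,1]$, and write $w(\nu)=a+h_r(b(\nu))$. For a randomized stopping time $\eta\in\{0,\dots,T\}$, define

$$\Phi(\eta,\nu)=\begin{cases}(y-\mu)\,\mathbb E_\nu[\eta]/w(\nu),&\mu\le y,\\[2pt](\mu-y)\,\mathbb E_\nu[T-\eta]/(r+b),&\mu>y.\end{cases}$$

We show that some $\eta$ has $\sup_\nu\Phi(\eta,\nu)\le5$.

Let $\lambda$ be a dominating probability measure. A randomized stopping time is described by the functions $f_n=\mathbb P(\eta=n\mid X_1,\dots,X_n)\in L^\infty(\lambda^{\otimes n})$, which are nonnegative and sum to one almost everywhere. These families form a convex, weak-* compact set, on which $\Phi(\cdot,\nu)$ is affine and continuous.

By Fan's (1953) minimax theorem, the minimum over a compact convex set and the supremum over a convex set can be exchanged for a function that is affine in each variable and continuous in the first. It therefore suffices to find, for each finitely supported prior $\Pi$, a stopping time with $\mathbb E_\Pi\Phi\le5$.

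Let $P$ be the probability distribution on $\{\mu\le y\}$ proportional to $\Pi(\nu)/w(\nu)$. If this set has no mass, let $P$ be the point mass at $\nu_y$. Put $\bar w=\mathbb E_Pw$ and $k=\lceil r/\bar w\rceil$.

Simulate the policy of (ii) with tolerance $r$ and $k+K_0$ arms. Give the last $K_0$ arms the law $\nu_y$. Their total contribution to the bound in (ii) is at most $2aK_0\le2r$. Place the real arm uniformly among the first $k$ positions, and draw the other $k-1$ laws independently from $P$. Let $\eta$ be the number of pulls of the real arm. This is a randomized stopping time for its samples.

If the real law is also drawn from $P$, then the first $k$ laws are i.i.d. and independent of its position, and $\mu^\star=y$. Hence

$$k\,\mathbb E_{\nu\sim P}\big[(y-\mu)\mathbb E_\nu\eta\big]\le3r+k\bar w\le4k\bar w.$$

By the definition of $P$, the laws with $\mu\le y$ contribute at most $4\Pi(\mu\le y)$ to $\mathbb E_\Pi\Phi$.

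If the real law has $\mu>y$, every other arm has gap at least $\mu-y$. Hence

$$(\mu-y)\mathbb E_\nu[T-\eta]\le3r+(k-1)\bar w+a+b\le5r+b.$$

Thus $\mathbb E_\Pi\Phi\le5$, as required.

Take $\eta$ with $\sup_\nu\Phi(\eta,\nu)\le5$. Set $\tau=\eta$ if $\eta\le T/2$, and $\tau=\infty$ otherwise. Then $\tau\wedge T\le2\eta$ and $T\mathbf 1\{\tau\le T\}\le2(T-\eta)$. This proves (iii) with constant $10$. $\square$

## C Proof of Theorem 2

**Proof:** Here hidden constants may also depend on $C_0$. Assume $B<T$, as otherwise there is nothing to prove. Choose $r_0\in\mathcal G$ with $B\le r_0<2B$, and put

$$\beta_i=a+b_i,\qquad c_i=\frac{r_0}K+\frac{\beta_i^q}{r_0^{q-1}},\qquad\kappa=4C_0.$$

Since $(\sum_i\beta_i^q)^{1/q}\le B$, we have $\beta_i\le B$ and $\sum_ic_i\le2r_0$. Also $c_i\ge1$.

**Step 1: An extended run.** Complete every batch and audit, and keep starting batches while $\sum_in_i<T/2$. Each audit is at least as long as its batch, so the actual run is an initial part of this extended run. The batch sizes sum to at most $T$.

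Let batch $s$ use arm $i_s$ and produce the record $(V_s,\xi_s,\ell_s)$. Generate the complete main samples of all arms, with their private randomness, in advance. Let $\mathcal F_s$ be generated by these and by the records before batch $s$. Then $i_s$, $\ell_s$ and the indices at the start of batch $s$ are $\mathcal F_s$-measurable. The conditional mean audit length is at most $q\ell_s+1$, so

$$\mathcal R_T\le(q+2)\,\mathbb E\sum_s\ell_s\Delta_{i_s}.\tag{4}$$

Fix a level $y\le1$ and write $d_i=(y-\mu_i)_+$. Call a batch *active* if the largest index at its start is at least $y$. Call it an *$r$-hit* if $V_s+r\xi_s/\ell_s<y$. For $r\in\mathcal G\setminus\{A\}$, we have $L(r)<y$ exactly when at least two earlier batches are $r$-hits.

**Step 2: Loss below a fixed level.** We construct an $\mathcal F_1$-measurable variable $Z_y\ge C_0B$, with $\|Z_y\|_2\lesssim B$, such that for every stopping time $\theta$ of $(\mathcal F_s)$,

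$$\mathbb E\Bigg[\sum_{s\ge\theta,\ s\text{ active}}\ell_sd_{i_s}\ \Bigg|\ \mathcal F_\theta\Bigg]\le Z_y.\tag{5}$$

Assign an active batch of size $\ell$ on arm $i$ to the first applicable type below.

*Type 1: $d_i\le\kappa B/T$.* These batches contribute at most $\kappa B$.

*Type 2: $\ell d_i\le\kappa^qc_i$.* The batch sizes of an arm are $1,1,2,4,\dots$, so these contribute at most $2\kappa^q\sum_ic_i\le4\kappa^qr_0$. An arm's first batch, if active, has type 1 or 2. Every remaining batch therefore starts with $n_i=\ell$.

*Type 3: either $U_i^{r_0}(\ell)\ge y$, or $\ell d_i>r_0$.* Since $L(A)=-\infty$, activity implies $U_i^A(\ell)\ge y$. The total contribution is therefore at most

$$Z'=\sum_i\sum_{\ell:\,\ell d_i>c_i}\ell d_i\,\mathbf 1\{U_i^{r_0}(\ell)\ge y\}+\sum_i\sum_{\ell:\,\ell d_i>r_0}\ell d_i\,\mathbf 1\{U_i^A(\ell)\ge y\},$$

where $\ell\le T$ ranges over powers of two. By (U2) and (U3), the two indicators have $L^2$ norms at most $(C_0c_i/(\ell d_i))^{p/2}$ and $(C_0\beta_i/(\ell d_i))^{p/2}$. Since $p/2\ge\max\{2,q\}$, summing the geometric series gives

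$$\|Z'\|_2\lesssim\sum_i\big(c_i+r_0(\beta_i/r_0)^{p/2}\big)\le2\sum_ic_i\lesssim B.$$

*Type 4: all other active batches.* Here $U_i^{r_0}(\ell)<y$, so activity forces $L(r_0)\ge y$. Consequently, at most two batches of this type are $r_0$-hits.

For such a batch $\ell d_i\le r_0$, so the event $\xi<\ell d_i/(2r_0)$ has probability $\ell d_i/(2r_0)$. On this event, the audit length $m$ satisfies

$$md_i\ge\min\big\{Td_i,\ (\ell d_i)^{1/q}r_0^{1-1/q}\big\}\ge\kappa\beta_i,$$

because the batch is not of type 1 or 2. By (U3) and Markov's inequality, $V\le\mu_i+d_i/2$ with conditional probability at least $1/2$. Together these two events give an $r_0$-hit. Thus

$$\mathbb P(\text{batch }s\text{ is an }r_0\text{-hit}\mid\mathcal F_s)\ge\frac{\ell d_i}{4r_0}.$$

Since there are at most two such hits, the conditional expected contribution of type 4 from $\theta$ onward is at most $8r_0$.

This proves (5) with $Z_y=\kappa B+4\kappa^qr_0+Z'+8r_0$.

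**Step 3: Large tolerances are rarely enabled.** Extend the audit sample of batch $s$ to length $T$, and let $D=(\mu_{i_s}-U^A(T))_+$ on that sample. Given $\mathcal F_s$, this variable is independent of $\xi_s$, and by (U1) its mean is at most $C_0B/T$. Monotonicity gives $\mu_{i_s}-V_s\le D$. An $r$-hit therefore requires $r\xi_s/\ell_s<d_{i_s}+D$. For every $r>0$,

$$\mathbb P(\text{batch }s\text{ is an }r\text{-hit}\mid\mathcal F_s)\le\frac{\ell_s(d_{i_s}+C_0B/T)}r.$$

By (5), from any stopping time onward, the conditional probability of an active $r$-hit is at most $2Z_y/r$. Apply this at the start, and again just after the first active $r$-hit. Since $Z_y$ is $\mathcal F_1$-measurable,

$$\mathbb P(\text{at least two active }r\text{-hits})\le\frac{4\,\mathbb EZ_y^2}{r^2}\lesssim\frac{B^2}{r^2}.\tag{6}$$

**Step 4: Optimism deficit.** Take $y=\mu^\star-uB/T$ with $u\ge1$, and put $r_1=u^{2/3}B$. Suppose that some batch is inactive. At the first such batch, a fixed optimal arm $i^\star$ has index below $y$. Hence some $r\in\mathcal G$ satisfies both $U^r_{i^\star}(n_{i^\star})<y$ and $L(r)<y$.

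If $r\le r_1$, monotonicity gives $U^{\bar r}_{i^\star}(T)<y$, where $\bar r$ is the largest element of $\mathcal G$ not exceeding $r_1$. By (U1), this has probability at most $(2C_0r_1/(uB))^4\lesssim u^{-4/3}$.

If $r>r_1$, two earlier batches were $r$-hits. Both were active, and both were also $r_1$-hits. By (6), this has probability $\lesssim u^{-4/3}$. Therefore

$$\mathbb P(\text{some batch is inactive at level }y)\lesssim u^{-4/3}.\tag{7}$$

**Step 5: Conclusion.** Let $y_k=\mu^\star-2^kB/T$ for $k\ge0$. Assign each batch to the smallest $k$ for which it is active at level $y_k$. Such a $k$ exists because indices are nonnegative. For a batch assigned to $k$,

$$\ell_s\Delta_{i_s}\le\ell_s2^kB/T+\ell_s(y_k-\mu_{i_s})_+.$$

For $k\ge1$, let $\theta_k$ be the first batch that is inactive at level $y_{k-1}$, and let $E_k$ be the event that it exists. Let $\theta_0=1$ and let $E_0$ be the sure event. Batches assigned to $k$ occur only on $E_k$, and only from the stopping time $\theta_k$ onward. By (5), (7) and the Cauchy–Schwarz inequality,

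$$\mathbb E\sum_s\ell_s\Delta_{i_s}\le\sum_{k\ge0}\mathbb E\big[\mathbf 1_{E_k}(2^kB+Z_{y_k})\big]\lesssim B\sum_{k\ge0}\big(2^{-k/3}+2^{-2k/3}\big)\lesssim B.$$

Together with (4), this proves the theorem. $\square$

## D Proof of Theorem 3

**Proof:** Put $N=T/K$ and $\Lambda=1+\log N$. We apply Theorem 1 with $q=2$, $K_0=K$, $a=\Lambda^\gamma$ and $b=\sigma\sqrt T$. In the known model, we regard $\sigma$ as part of each observation.

Fix $r\ge aK$, so that $r/T\ge1/N$. By Lemma 7, it suffices to test $\mu\le z-x$ against $\mu\ge z$ with $w\lesssim a+h_r(b)$ and $e\lesssim(r+b)/T$. Below, $C_1,C_2,C_3$ are sufficiently large universal constants.

**Step 1: The common form of the tests.** Each model has a parameter $M\ge0$ with $M\Lambda\lesssim a$. A pilot of $O(a/x)$ samples produces $\hat v\ge0$ with $\mathbb E\hat v\le20\sigma^2$. Set

$$\varepsilon=\frac{r+\sqrt{T\hat v}}T.$$

If $x\le8\varepsilon$, answer "low". Otherwise take

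$$n=1+\big\lfloor C_1(\hat v+Mx)\,x^{-2}\log(x/\varepsilon)\big\rfloor$$

fresh samples and decide as described next.

**Step 2: Known parameters.** Take $M=0$ and read $\hat v=\sigma^2$ from one sample. Answer "low" if the fresh sample mean is below $z-x/2$. Under either hypothesis, the error probability is at most $\varepsilon/x$.

**Step 3: Symmetric noise.** Take $M=1$. Let $s$ be the range of ten pilot samples and set $\hat v=s^2$. Then $\mathbb E\hat v\le20\sigma^2$.

Let $t$ be a median of $|X-\mu|$. Symmetry gives $\mathbb P(X\ge\mu+t)\ge1/4$ and $\mathbb P(X\le\mu)\ge1/2$. Hence $\mathbb P(s<t)\le(3/4)^{10}+2^{-10}<1/8$.

Clip each fresh value of $X-z$ to $[-s-x,s+x]$, and answer "low" if their average is below $-x/4$. For fixed $s$ and a fixed noise law, the clipped mean is a nondecreasing function of $\mu-z$ that vanishes at zero. If $s\ge t$, its slope on $(-x,0)$ is at least $1/2$.

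The clipped mean is therefore nonnegative whenever $\mu\ge z$, for every pilot outcome. It is at most $-x/2$ when $\mu\le z-x$ and $s\ge t$. In both cases Hoeffding's inequality bounds the conditional error probability by $\varepsilon/x$.

**Step 4: Unknown sub-Gaussian parameters.** Take $M=C_2\sqrt\Lambda$ and clip all rewards to $[-M,M]$. This changes the mean by at most
$$\int_{M-1}^\infty2e^{-t^2/2}\,dt\le1/N.$$
The clipped variance $v$ is at most $\sigma^2$, since clipping is $1$-Lipschitz.

Let $\hat v$ be the average of $(X-X')^2/2$ over $n_0=\lceil C_3M\Lambda/x\rceil$ independent clipped pairs. Then $\mathbb E\hat v=v$, and the multiplicative Chernoff bound gives $\mathbb P(\hat v<v/2)\le\exp(-n_0v/(16M^2))$. Thus $v\le2\hat v+Mx$ except with probability at most $1/(8N)$.

Answer "low" if the fresh clipped average is below $z-x/2$. This stage is reached only when $x>8/N$, so the clipping bias is at most $x/8$. When $v\le2\hat v+Mx$, Bernstein's inequality bounds the conditional error probability under either hypothesis by $\varepsilon/x$.

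**Step 5: Conclusion.** The second stage is used only when $\varepsilon/x<1/8$. In every model, the test therefore answers "low" with probability at least $3/4$ when $\mu\le z-x$. When $\mu\ge z$, it does so with probability at most

$$\frac{8\,\mathbb E\varepsilon}x+\frac1N\lesssim\frac{r+b}{Tx}.$$

Since $\log(x/\varepsilon)\le\min\{x/\varepsilon,\Lambda\}$, the expected sample size multiplied by $x$ is

$$\lesssim a+\mathbb E[\hat v/\varepsilon]\le a+\mathbb E\min\big\{T\hat v/r,\sqrt{T\hat v}\big\}\lesssim a+h_r(b).\qquad\square$$

## E Proofs of the Lower Bounds

We use three standard facts (Lattimore & Szepesvári, 2020, Chapters 14 and 15). For any event $E$,

$$P(E)+Q(E^c)\ge\tfrac12e^{-\mathrm{KL}(P,Q)},\qquad P(E)\log\frac1{Q(E)}\le\mathrm{KL}(P,Q)+\log2.\tag{8}$$

The first is the Bretagnolle–Huber inequality, and the second follows from data processing. Third, if two instances differ only at arm $i$, the divergence between the resulting histories equals $\mathrm{KL}(\nu_i,\nu_i')$ times the expected number of pulls of $i$ in the first instance.

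**Proof of Theorem 4:** Let $N=T/K$. In the symmetric model, set $\lambda=1/2$ and $M=1$. In the sub-Gaussian model, set $\lambda=N^{-1/4}$ and $M=\sqrt{\log(1/\lambda)}$. Put $x=\lambda M/2$. For large $N$ we have $M\ge1$, $x\le1/2$ and $N^{-1/4}\le\lambda\le1/2$.

In the first instance, arm 1 always pays $1/2$ and every other arm always pays $1/2-x$. The regret is at most $F$, so some arm $i\ne1$ receives at most $2F/(Kx)$ pulls in expectation.

In the second instance, replace that arm by $1/2-x+M\,\mathrm{Bernoulli}(\lambda)$, whose mean is $1/2+x$. In the symmetric case its standard deviation is $1/2$. By Kearns & Saul (1998), a Bernoulli variable with $\lambda<1/2$ is sub-Gaussian with variance parameter

$$\frac{1-2\lambda}{2\log((1-\lambda)/\lambda)}.$$

This is at most $1/\log(1/\lambda)$ when $\lambda\le1/4$. In both models, the new arm is therefore admissible and has $\sigma_i\le1$.

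The divergence per pull is $-\log(1-\lambda)\le2\lambda$. Apply the first inequality in (8) to the event that arm 1 is pulled at most $T/2$ times. Adding the regrets of the two instances gives

$$2F+\rho\sqrt T\ge\frac{Tx}4\exp\Big(-\frac{8F}{KM}\Big).$$

Suppose $F\le KM\log N/64$. Then the right side is at least $KMN^{5/8}/8$, while the left side is at most $KM(\log N+\rho\sqrt N)$. This is impossible for large $N$. Substituting the value of $M$ completes the proof. $\square$

**Proof of Theorem 5:** We may assume $\rho+1\le\sqrt{\log K}$. Put $x=\sqrt{K\log K/(32T)}\le1/2$.

Under $\mathbb P_0$, arm 1 always pays $1/2$ and all other arms are $\mathcal N(1/2-x,1)$. Under $\mathbb P_i$, for $i\ge2$, arm $i$ is $\mathcal N(1/2+x,1)$ and all other arms always pay $1/2$.

Generate the seed and all reward sequences in advance. Run the same indices on arms $1$ and $i$ alone for $T/2$ pulls, and let $W_i$ be the number of pulls given to $i$. In the full run, these two arms are pulled in the same relative order, because their indices do not depend on the other arms.

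If $W_i\le T/K$, arm $i$ receives at most $3T/4$ pulls in the full run. The regret guarantee therefore implies

$$\mathbb P_i(W_i\le T/K)\le\frac{4(\rho+1)\sqrt T}{Tx}\le\frac{25}{\sqrt K}.$$

Under both $\mathbb P_0$ and $\mathbb P_i$, this event is the same function of the seed and the first $T/K$ rewards of arm $i$. The divergence between the two laws of these variables is $2x^2T/K=(\log K)/16$. For large $K$, the second inequality in (8) gives $\mathbb P_0(W_i\le T/K)\le1/4$.

By Markov's inequality, with $\mathbb P_0$-probability at least $1/2$, at least half of the arms $i\ge2$ have $W_i>T/K$. On this event $\sum_{i\ge2}W_i\ge T/4$. If arm 1 receives at least $T/2$ pulls, then each arm $i\ge2$ receives at least $W_i$ pulls. Otherwise the suboptimal arms receive more than $T/2$ pulls. In either case they receive at least $T/4$ pulls. Hence, under $\mathbb P_0$,

$$(\rho+1)\sqrt{KT}\ge\mathcal R_T\ge\frac{xT}8\ge\frac{\sqrt{KT\log K}}{46}.\qquad\square$$
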